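# Best Scoring Rule Identification When the Agent Errs or Games the Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds a principal needs to identify an $\epsilon$-optimal scoring rule for information acquisition. Existing algorithms require an agent who optimizes exactly, ignores the future, and acts in view of the principal. We drop these requirements and determine the price. If the agent's deviations cost him at most $H$ in total, the worst-case price is $\tilde\Theta(H\epsilon^{-3/2})$ rounds for every fixed number of states. A trial fixed in advance needs $\Omega(H\epsilon^{-2})$ rounds. If the agent is perfectly patient and will work for $N$ rounds under the identified rule, the price is $\Theta(N/\epsilon)$. The first result rests on a new elicitation theorem. When proper scoring rules are adapted to past reports, average regret $x$ under the rules actually paid implies regret $\tilde O(x^{2/3})$ in many decision problems at once, in place of the classical $\sqrt x$.

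## 1 Introduction

In principal-agent information acquisition, a principal pays an agent to investigate an unknown state and report a forecast. Consider a lender who hires a credit analyst. The lender announces a scoring rule. The analyst chooses a costly research method, forms a belief about default, and is paid once the outcome is known. The lender knows neither the cost nor the accuracy of the methods. She therefore runs a trial with varying rules before settling on one. This is the best scoring rule identification (BSRI) problem.

Chen et al. (2023) solved BSRI in order $\epsilon^{-3}$ rounds. Wang, Li and Wang (2025) improved this to $\tilde O(KM\rho^{-2}\epsilon^{-2})$. Here $K$ is the number of methods, $M$ is the number of possible beliefs, and $\rho$ is the margin by which some known rules induce each method. Their bound suggests that BSRI is about as easy as best arm identification.

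Both results assume that the principal sees the method and that the agent gives an exact myopic best response in every round. The assumption matters. In Wang, Li and Wang (2025), reports are treated as true beliefs, and cost estimates are built from extrema over past rounds, so one wrong choice of method can invalidate them. Yet an analyst makes mistakes. He also has a reason to mislead a trial whose purpose is to set his future pay.

Concealment is the main difficulty. An agent can slightly coarsen his beliefs and remain perfectly calibrated. No test on the data detects this, so the payments must make it expensive. We determine how expensive they can make it. Treating $K$, $\rho$, the confidence level and the number of states $d$ as constants, our contributions are as follows.

- **Elicitation.** Adaptively chosen proper scoring rules transfer regret to other decision problems with exponent $2/3$ rather than $1/2$ (Theorem 1). This holds for arbitrary sequences of unobserved beliefs, with polynomial dependence on $d$.
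- **Agents who err.** Suppose the agent forgoes at most $H$ in total, for any reason. This adds $\tilde O(H\epsilon^{-1}\min\{M,\epsilon^{-1/2}\})$ rounds (Theorem 2).
- **Agents who game the trial.** Suppose the agent maximizes undiscounted profit over the trial and $N$ later rounds under the identified rule. This adds $O(N/\epsilon)$ rounds (Theorem 3).
- **Optimality.** Both terms are necessary already with two states and two methods, and adaptivity is necessary for the first (Theorem 4).

Our algorithms never observe the agent's method. Our lower bounds hold even when it is observed.

## 2 Related Work

**Online information acquisition.** We use the model and the action-informed oracle of Chen et al. (2023), and the objective of Wang, Li and Wang (2025). Cacciamani et al. (2023) treat several agents. These papers assume myopic best responses, as do the minimax results for online contract design (Zhu et al., 2023; Ai et al., 2026).

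**Learning from non-myopic agents.** Amin et al. (2013) and Haghtalab et al. (2022) obtain positive results when the agent discounts the future. Our strategic agent does not discount. Lin and Chen (2025) study a known game against a learning agent. Zhang et al. (2025) learn the utilities of no-regret agents through payments tied to observed actions. Our strategic lower bound quantifies the "take the money and run" effect of Laffont and Tirole (1988).

**Scoring rules and decision regret.** The square root of quadratic regret bounds the regret in every bounded decision problem. This fact is widely used in calibration (see Hu and Wu, 2024; Foster and Hart, 2026). Bao and Takatsu (2025) show that, for a broad class of fixed proper losses, estimation error admits no better order than the square root. Theorem 1 differs in adapting the loss to the reports and in bounding decision regret directly. Our lower bounds use the V-shaped rules of Schervish (1989) and Li et al. (2022).

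## 3 Preliminaries

**Notations.** Let $\Delta$ be the probability simplex over $d\ge2$ states, with vertices $e_\omega$. The norm $\|\cdot\|$ is Euclidean. The letter $C$ denotes absolute constants that may change between lines. The notation $\tilde O$ hides polylogarithmic factors in $K,d,1/\rho,1/\epsilon,1/\delta$.

### 3.1 Information acquisition model

**Scoring rules.** A rule $S:\Delta\to[0,1]^d$ pays $S(r)_\omega$ for report $r$ in state $\omega$. The regret of reporting $r$ at belief $\sigma$ is
$$D_S(\sigma,r)=\langle S(\sigma)-S(r),\sigma\rangle .$$
The rule is *proper* if $D_S\ge0$. Let $\mathcal S$ be the convex set of proper rules. For $S\in\mathcal S$,
$$D_S(\sigma,r)+D_S(r,\sigma)=\langle S(\sigma)-S(r),\sigma-r\rangle\le\|\sigma-r\|_1\le\sqrt d\,\|\sigma-r\|. \tag{1}$$
The quadratic rule $Q(r)_\omega=1-\frac12\|e_\omega-r\|^2$ has $D_Q(\sigma,r)=\frac12\|\sigma-r\|^2$. Hence
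$$D_S\le\sqrt{2dD_Q}. \tag{2}$$

A finite *menu* of vectors in $[0,1]^d$ defines a proper rule by letting $S(r)$ be an item that maximizes $\langle\cdot,r\rangle$. The principal's own decision problem defines a known $u\in\mathcal S$: the vector $u(r)$ lists the utilities of her best decision at belief $r$.

**Interaction protocol.** Each method, or *arm*, $k\in[K]$ has an unknown cost $c_k$ and an unknown distribution of beliefs $q_k$. All the $q_k$ are supported on an unknown set $\Sigma$ of at most $M$ beliefs. In round $t$:

1. The principal announces $S_t\in\mathcal S$.
2. The agent privately chooses $k_t$, pays $c_{k_t}$, and receives a belief $\sigma_t\sim q_{k_t}$.
3. The agent reports $r_t\in\Delta$.
4. The state $\omega_t\sim\sigma_t$ is revealed, and the agent is paid $S_t(r_t)_{\omega_t}$.

The agent's choices may depend on the whole history. The principal sees only $(r_t,\omega_t)$.

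**Optimal scoring rule.** Define
$$v_k(S)=\mathbb E_{\sigma\sim q_k}\langle S(\sigma),\sigma\rangle,\qquad g(k,S)=v_k(S)-c_k,\qquad U(S)=\max_kg(k,S).$$
The principal's profit is $h(S)=\max\{v_k(u)-v_k(S):g(k,S)=U(S)\}$. Its maximum over $\mathcal S$ is $h^*$.

**Assumption 1 (Action-informed oracle; Chen et al., 2023).** The principal knows $\rho\in(0,1]$ and rules $\tilde S_1,\dots,\tilde S_K\in\mathcal S$ with $g(k,\tilde S_k)\ge g(j,\tilde S_k)+\rho$ for all $j\ne k$.

### 3.2 Learning objectives

The principal commits to an algorithm that stops after $\tau$ rounds and outputs $\hat S\in\mathcal S$. The agent's *loss* in round $t$ is
$$\ell_t=U(S_t)-g(k_t,S_t)+D_{S_t}(\sigma_t,r_t)\ge0 .$$
His expected profit in that round is $\mathbb E[U(S_t)-\ell_t]$. The *honest* agent takes the best arm of smallest index and reports $r_t=\sigma_t$.

**Definition 1.** An agent is *$H$-bounded* if $\sum_{t\le\tau}\ell_t\le H$ almost surely. He is *$N$-strategic* if $\mathbb E\tau<\infty$ and his total profit
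$$\mathbb E\Big[\sum_{t\le\tau}\big(S_t(r_t)_{\omega_t}-c_{k_t}\big)+N\,U(\hat S)\Big] \tag{3}$$
is at least that of the honest agent. In particular, every maximizer of (3) is $N$-strategic.

**Definition 2.** An algorithm is *$(\epsilon,\delta)$-correct* for a class of agents if $\mathbb P(h(\hat S)\ge h^*-\epsilon)\ge1-\delta$ for every instance and every agent in the class. Its sample complexity is the supremum of $\mathbb E\tau$ over these instances and agents.

**Remark 1.** The two classes capture different behavior. An $H$-bounded agent may deviate in every round, and may act against his own interest. His loss is measured against each round's best response, which is stricter than external regret. A strategic agent has no loss budget and may try to steer the later rules of the trial.

## 4 Learning the Optimal Scoring Rule

Our algorithms run for a fixed number of rounds, so only cost differences matter. We normalize $c_1=0$. Put $\eta=\rho\epsilon/14$ and $\gamma=c_0\eta$, where $c_0\le1$ is a small absolute constant.

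### 4.1 Reduction to finitely many estimates

Let $m=M$ if $d\ge3$, and $m=\min\{M,K+3\}$ if $d=2$. Let $\mathcal F$ consist of $u$, the oracle rules, and all menus of at most $m$ vectors with entries in $\gamma\mathbb Z\cap[0,1]$. Then $\log|\mathcal F|=\tilde O(md)$.

Given estimates $\hat v_k(S)$ and $\hat c_k$, put $\hat g(k,S)=\hat v_k(S)-\hat c_k$ and
$$\mathrm{err}=\max_{k\in[K],\,S\in\mathcal F}\max\{|\hat v_k(S)-v_k(S)|,\ |\hat c_k-c_k|\}.$$

**Decision rule.** Choose $(k,S)\in[K]\times\mathcal F$ to maximize $\hat v_k(u)-\hat v_k(S)$, subject to $\hat g(k,S)\ge\hat g(j,S)-5\eta$ for all $j$. Output
$$\hat S=(1-10\eta/\rho)\,S+(10\eta/\rho)\,\tilde S_k. \tag{4}$$
Mixing with the oracle rule follows Chen et al. (2023).

**Lemma 1.** *If $\mathrm{err}\le\eta$, then $h(\hat S)\ge h^*-\epsilon$.*

### 4.2 Learning expected payments from distorted reports

We estimate $v_k(S)$ by averaging what $S$ would have paid on the observed reports and states. For every $S\in\mathcal S$,
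$$S(r_t)_{\omega_t}=v_{k_t}(S)-D_S(\sigma_t,r_t)+\xi_t(S), \tag{5}$$
where
$$\xi_t(S)=\big[S(r_t)_{\omega_t}-\langle S(r_t),\sigma_t\rangle\big]+\big[\langle S(\sigma_t),\sigma_t\rangle-v_{k_t}(S)\big].$$
Under any strategy of the agent, $\xi_t(S)$ is a martingale difference with $|\xi_t(S)|\le2$.

The bias in (5) is the agent's regret under $S$, a rule he was not paid by. The next theorem controls it for all candidates at once. Put
$$\Lambda=\log_2(4d/\gamma)\cdot\min\{d^2\gamma^{-1/2},\ \sqrt d\,M\}.$$

**Theorem 1.** *Let $\mathcal F\subset\mathcal S$ be any finite class, let $\gamma\in(0,1)$, and let $M\le\infty$. There is a deterministic procedure, ELICIT, that chooses $F_t\in\mathcal S$ from $r_1,\dots,r_{t-1}$ and has the following property. For every $n$, all reports $r_1,\dots,r_n$, and all beliefs $\sigma_1,\dots,\sigma_n$ taking at most $M$ distinct values,*
$$\max_{S\in\mathcal F}\sum_{t\le n}D_S(\sigma_t,r_t)\le C\Big(n\gamma+\log|\mathcal F|+\Lambda+\Lambda\sum_{t\le n}D_{F_t}(\sigma_t,r_t)\Big).$$

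**Remark 2 (Origin of the exponent).** Suppose the paid regret is at most $xn$. With $\gamma=x^{2/3}$ and $n$ large, the average regret under every $S\in\mathcal F$ is $\tilde O(d^2x^{2/3})$.

To see why, take two states and an agent who distorts beliefs by $w$ near a decision threshold. If a fraction $p$ of his reports lie there, his decision regret is about $pw$ and his quadratic regret is about $pw^2$. A fixed rule must cope with $p=1$. An adaptive rule can place a share $p$ of its curvature wherever a share $p$ of the reports fall, which costs him $p^2w$. His cheapest way to reach decision regret $\gamma$ is then $p=w=\sqrt\gamma$, at cost $\gamma^{3/2}$. In higher dimensions the thresholds become curved surfaces, and the work is to show that the exponent does not deteriorate.

### 4.3 Learning costs with hidden arms

Fix $k\ge2$ and let $f(\lambda)=U((1-\lambda)\tilde S_1+\lambda\tilde S_k)$ on $[0,1]$. This function is convex and 1-Lipschitz, with at most $K$ affine pieces. By Assumption 1,
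$$c_k=v_k(\tilde S_k)-v_1(\tilde S_1)-\big(f(1)-f(0)\big). \tag{6}$$
As in the envelope theorem, we recover $f(1)-f(0)$ by integrating slopes.

Suppose $S_t=(1-\lambda)\tilde S_1+\lambda\tilde S_k$. The function $A_t(S)=g(k_t,S)-D_S(\sigma_t,r_t)$ is affine in $S$. It is at most $U(S)$ on $\mathcal S$, and it equals $U(S_t)-\ell_t$ at $S_t$. Hence $y_t=A_t(\tilde S_k)-A_t(\tilde S_1)\in[-2,2]$ satisfies
$$f(\lambda')\ge f(\lambda)+y_t(\lambda'-\lambda)-\ell_t\qquad\text{for all }\lambda'\in[0,1]. \tag{7}$$
By (5), the principal observes a noisy version of this approximate slope:
$$Y_t:=\tilde S_k(r_t)_{\omega_t}-\tilde S_1(r_t)_{\omega_t}=y_t+\xi_t(\tilde S_k)-\xi_t(\tilde S_1). \tag{8}$$

## 5 Learning Algorithms

### 5.1 An adaptive trial for $H$-bounded agents

Put $W=3(K+1)$, $I=\lceil\log_2(8W/\gamma)\rceil$, $P=2+2WI$, and
$$n=\Big\lceil\frac{\log(4K|\mathcal F|/\delta)}{\gamma^2}+\frac{\Lambda(1+H/\rho)}{\gamma}\Big\rceil,\qquad n'=\Big\lceil\frac{\log(8KP/\delta)}{\gamma^2}+\frac{IH}{\gamma}\Big\rceil .$$
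To *probe* $\lambda$ is to announce $(1-\lambda)\tilde S_1+\lambda\tilde S_k$ for $n'$ rounds and record the average $\hat y(\lambda)$ of the $Y_t$.

**Algorithm 1 (Adaptive trial).**

1. For each $k$, start ELICIT afresh and announce $(1-\rho/4)\tilde S_k+(\rho/4)F_t$ for $n$ rounds. Let $\hat v_k(S)$ be the average of $S(r_t)_{\omega_t}$ over these rounds.
2. For each $k\ge2$, start from the single level-0 interval $[0,1]$. At each level $i<I$, probe all new endpoints. Then halve the $2W$ intervals $[a,b]$ of that level with the largest $\hat y(b)-\hat y(a)$, or all of them if there are fewer. The halves form level $i+1$.
3. Estimate $f(1)-f(0)$ by the sum of $(b-a)\hat y(a)$ over the intervals that were never halved. Use the value $\hat y(a)=0$ if $a$ was not probed. Obtain $\hat c_k$ by substituting estimates into (6), and set $\hat c_1=0$.
4. Output (4).

**Lemma 2.** *Against an $H$-bounded agent, Algorithm 1 has $\mathrm{err}\le C\gamma$ with probability at least $1-\delta$.*

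**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-correct for $H$-bounded agents, and*
$$\tau=\tilde O\left(\frac{K(md+K)}{\rho^2\epsilon^2}+\frac{KH}{\rho^2\epsilon}\Big(K+\min\Big\{\frac{d^2}{\sqrt{\rho\epsilon}},\ \sqrt d\,M\Big\}\Big)\right).$$

**Remark 3.** For fixed $d$ and $M\ge K$, the first term is no larger than the instance-independent bound of Wang, Li and Wang (2025). When $K$ and $\rho$ are also fixed, a total loss of order $\epsilon^{-1/2}$ is tolerated at only logarithmic cost. Since $\tau$ is deterministic, the theorem is also a fixed-budget guarantee.

### 5.2 A fixed trial with a rebate for $N$-strategic agents

Against a strategic agent we fix the trial in advance. We then pay a rebate that falls one for one with his estimated profit from deployment.

**Algorithm 2 (Fixed trial with rebate).** The block length $n$ is set in Appendix D.

1. For each $k$, announce $(1-\rho/4)\tilde S_k+(\rho/4)Q$ for $n$ rounds, and form $\hat v_k$ as above.
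2. For each $k\ge2$, announce $(1-t/n)\tilde S_1+(t/n)\tilde S_k$ for $t=1,\dots,n$. Estimate $f(1)-f(0)$ by the average of the $Y_t$, and obtain $\hat c_k$ from (6).
3. Compute $\hat S$ by (4). Let $\hat U$ be $\max_j\hat g(j,\hat S)$, clipped to $[0,2]$.
4. Announce the constant payment $1-\hat U/2$ for $2N$ rounds. Output $\hat S$.

**Theorem 3.** *Algorithm 2 is $(\epsilon,\delta)$-correct for $N$-strategic agents, and*
$$\tau=\tilde O\Big(\frac{Kmd}{\rho^2\epsilon^2}\Big)+O\Big(\frac{KdN}{\delta\rho^2\epsilon}\Big).$$

## 6 Lower Bounds

An algorithm is *non-adaptive* if $\tau$ and $S_1,\dots,S_\tau$ do not depend on the feedback.

**Theorem 4.** *Let $K=2$, $d\ge2$, $M\ge102$, $\rho=1/100$ and $\delta\le1/4$, and let $\epsilon$ be below an absolute constant. Even if arms are observed, an $(\epsilon,\delta)$-correct algorithm has sample complexity*

- *(a) $\Omega(H\epsilon^{-1}\min\{M,\epsilon^{-1/2}\})$ for $H$-bounded agents;*
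- *(b) $\Omega(H\epsilon^{-2})$ for $H$-bounded agents, if it is non-adaptive;*
- *(c) $\Omega(N/\epsilon)$ for $N$-strategic agents;*
- *(d) $\Omega(\epsilon^{-2})$ for the honest agent.*

In the hard instances, the arm does not affect the distribution of the state. The proof of (c) uses just one optimal or nearly optimal strategy per instance, so favorable equilibrium selection does not help.

**Corollary 1.** *In the setting of Theorem 4 with $d=2$ and $\delta=1/4$, the optimal sample complexities are as follows.*

| Agent | Trial | Rounds |
|---|---|---|
| $H$-bounded | non-adaptive | $\tilde\Theta(\epsilon^{-2}+H\epsilon^{-2})$ |
| $H$-bounded | arbitrary | $\tilde\Theta(\epsilon^{-2}+H\epsilon^{-1}\min\{M,\epsilon^{-1/2}\})$ |
| $N$-strategic | arbitrary | $\tilde\Theta(\epsilon^{-2}+N\epsilon^{-1})$ |

*The coefficients of $H$ and $N$ have the same orders for every fixed $d$.*

The corollary combines Theorems 2–4 with inequality (10) below, which gives the non-adaptive upper bound. It also shows that the power $\gamma^{-1/2}$ in Theorem 1 is optimal: a smaller power would make Algorithm 1 violate Theorem 4(a).

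## 7 Conclusion

Best scoring rule identification remains possible with hidden actions and with an agent who errs or plans ahead. In the worst case, each unit of profit that the agent may forgo costs about $\epsilon^{-3/2}$ rounds. Each round of anticipated deployment costs about $\epsilon^{-1}$ rounds.

We have not optimized the dependence on $K$, $d$, $\rho$ and $\delta$. Our algorithms keep the oracle and need an upper bound on $H$ or the value of $N$. They also enumerate $\mathcal F$, so the guarantees concern rounds rather than running time. An efficient version of ELICIT is open.

## Appendix A. Proof of Lemma 1

Let $S^*$ be optimal, with induced arm $k^*$. The menu $\{S^*(\sigma):\sigma\in\Sigma\}$ has at most $M$ items and the same values $v_1,\dots,v_K$ as $S^*$.

For $d=2$, we can reduce to $K+3$ items. Let $V_t$ be the menu $\{(t,0),(0,1-t)\}$. Discard the items that are never uniquely best, and list the rest as $a^0,\dots,a^p$ in order of increasing slope. Then $a^i-a^{i-1}=\nu_i(-t_i,1-t_i)$, where $\nu_i>0$ and $t_i$ is the belief at which the best item changes. Up to ties, the rule is therefore $b+\sum_i\nu_iV_{t_i}$ with $b=(a^p_1,a^0_2)\ge0$. Its largest payments in the two states are $b_1+\sum\nu_it_i$ and $b_2+\sum\nu_i(1-t_i)$. By Carathéodory's theorem for cones, some nonnegative weights supported on at most $K+2$ indices preserve these two numbers and $v_1,\dots,v_K$. The resulting rule has at most $K+3$ items.

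Now round every entry down to $\gamma\mathbb Z$. Each $v_k$ falls by between $0$ and $\gamma$. This gives $S^\circ\in\mathcal F$ with
$$g(k^*,S^\circ)\ge U(S^\circ)-\gamma,\qquad v_{k^*}(u)-v_{k^*}(S^\circ)\ge h^*.$$

If $\mathrm{err}\le\eta$, then $(k^*,S^\circ)$ is feasible for the decision rule. So the chosen pair satisfies $v_k(u)-v_k(S)\ge h^*-4\eta$ and $g(k,S)\ge U(S)-9\eta$. Under $\hat S$, arm $k$ beats every other arm by at least $10\eta-9\eta>0$. Therefore $h(\hat S)\ge h^*-4\eta-10\eta/\rho\ge h^*-\epsilon$. ∎

## Appendix B. Proof of Theorem 1

Let $\Theta=\{2,1,\frac12,\dots\}\cap[\gamma/d,2]$ and $J=|\Theta|\le\log_2(4d/\gamma)$. Write $X=\sum_{t\le n}D_{F_t}(\sigma_t,r_t)$. We give one procedure for each term of the minimum in $\Lambda$. ELICIT runs the procedure with the smaller term.

### B.1 Smoothing a rule

We first turn $S$ into a rule that charges for moving in any direction in which $S$ has a near tie. The construction regularizes a menu, as in the market makers of Abernethy et al. (2013).

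We use the following facts. Every compact convex $A\subset\mathbb R^d$ with nonempty interior has a $d$-self-concordant barrier $\phi$ (Lee and Yue, 2021). It is strictly convex and tends to infinity at the boundary of $A$. Let $\|z\|_x^2=z^\top\nabla^2\phi(x)z$, with dual norm $\|\cdot\|_x^*$. Let $\chi(s)=s-\log(1+s)$. For $x,x+z\in\operatorname{int}A$ and $a\in A$:

- (i) $\langle\nabla\phi(x+z)-\nabla\phi(x),z\rangle\ge\|z\|_x^2/(1+\|z\|_x)$.
- (ii) $\langle\nabla\phi(x),a-x\rangle\le d$.
- (iii) If $p=\nabla\phi(x)$, the conjugate satisfies $\phi^*(p+y)-\phi^*(p)-\langle x,y\rangle\ge\chi(\|y\|_x^*)$ for all $y\in\mathbb R^d$.

These follow from Theorems 4.1.7 and 4.2.4 of Nesterov (2004) and the self-concordance of $\phi^*$ (Nesterov and Nemirovskii, 1994, Theorem 2.4.1).

**Lemma 3.** *For every $S\in\mathcal S$ and $\theta>0$ there is $S^\theta\in\mathcal S$ with the following property. If $D_S(r,\sigma')\le\theta$, then for all $\sigma\in\Delta$,*
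$$D_{S^\theta}(\sigma,r)\ge\frac{\theta}{1600d^2}\min\Big\{1,\frac{\langle S(\sigma')-S(r),\sigma-r\rangle^2}{\theta^2}\Big\}.$$

*Proof.* Let $A=\{a-b:a\in\overline{\operatorname{conv}}\,S(\Delta),\ b\in[0,1]^d\}\subset[-1,1]^d$. For $r\in\Delta$ we have $\max_{a\in A}\langle a,r\rangle=\langle S(r),r\rangle$. Take a barrier $\phi$ for $A$ with $\min\phi=0$, and let $x(r)$ maximize $\langle x,r\rangle-\theta\phi(x)$. Comparison with the minimizer of $\phi$ gives $0\le\theta\phi(x(r))\le2$. Hence
$$S^\theta(r)=\tfrac14\big(x(r)+(3-\theta\phi(x(r)))\mathbf 1\big)$$
lies in $[0,1]^d$.

Write $x=x(r)$, so that $\nabla\phi(x)=r/\theta$. By (iii),
$$D_{S^\theta}(\sigma,r)=\frac\theta4\Big[\phi^*(\sigma/\theta)-\phi^*(r/\theta)-\frac{\langle x,\sigma-r\rangle}{\theta}\Big]\ge\frac\theta4\,\chi\Big(\frac{\|\sigma-r\|_x^*}{\theta}\Big).$$
In particular, $S^\theta$ is proper.

Let $a$ be $S(r)$ or $S(\sigma')$. In both cases $\langle a,r\rangle\ge\langle x,r\rangle-\theta$, so $\langle\nabla\phi(x),a-x\rangle\ge-1$. We claim that $s=\|a-x\|_x$ is at most $5d$. If $s\ge4$, put $z=(a-x)/s$. By (i), $\langle\nabla\phi(x+z),z\rangle\ge\frac12-\frac1s\ge\frac14$. Fact (ii) at $x+z$ then gives $(s-1)/4\le d$, which proves the claim.

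It follows that $|\langle S(\sigma')-S(r),\sigma-r\rangle|\le10d\,\|\sigma-r\|_x^*$. The lemma follows because $\chi$ is increasing and $\chi(s)\ge s^2/4$ on $[0,1]$. ∎

### B.2 A mixture protects almost all of its components

The next lemma is an averaged form of the standard trace bound on rank (see Alon, 2009).

**Lemma 4.** *Let $B$ be a real square matrix with unit diagonal and rank at most $d$. If the indices $i,j$ are independent and identically distributed, then $\mathbb E\min\{1,B_{ij}^2\}\ge1/(8d)$.*

*Proof.* Suppose not, and draw $p=2d$ independent indices $i_1,\dots,i_p$. For some draw, $\sum_{a\ne b}\min\{1,B_{i_ai_b}^2\}\le p/4$. The matrix $(B_{i_ai_b})_{a,b}$ then has at most $p/4$ off-diagonal entries of magnitude at least one. For each such entry $(a,b)$, delete row $a$ and column $a$.

The remaining matrix $B'$ has size and trace $p'\ge3p/4$, and $\|B'\|_F^2\le p'+p/4\le4p'/3$. Thus
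$$\operatorname{rank}B'\ge\frac{(\operatorname{tr}B')^2}{\|B'\|_F^2}\ge\frac{9p}{16}>d,$$
a contradiction. ∎

For a distribution $\pi$ on $\mathcal F$, define
$$F_\pi=\frac1J\sum_{\theta\in\Theta}\sum_{S\in\mathcal F}\pi(S)S^\theta,\qquad R=\frac{d^2J}{\sqrt\gamma}.$$
Call $S$ *exposed* at $(\pi,r)$ if some $\sigma\in\Delta$ satisfies $D_S(\sigma,r)>\gamma+R\,D_{F_\pi}(\sigma,r)$. The principal can check this without knowing the true belief.

**Lemma 5.** *For all $\pi$ and $r$, the exposed rules have $\pi$-probability at most $CdJ\sqrt\gamma$.*

*Proof.* For each exposed $S$, choose a witness $\sigma_S$ and put
$$a_S=S(\sigma_S)-S(r),\qquad z_S=\sigma_S-r,\qquad s_S=\langle a_S,z_S\rangle .$$
By (1), $\gamma<s_S\le2$, and both $D_S(\sigma_S,r)$ and $D_S(r,\sigma_S)$ are at most $s_S$.

Fix $\theta\in\Theta$, and let $E$ be the set of exposed rules with $\theta/2<s_S\le\theta$. Suppose $\pi(E)>0$. The matrix $B_{S'S}=\langle a_{S'},z_S\rangle/s_{S'}$, indexed by $E$, has unit diagonal and rank at most $d$. For $S\in E$, apply Lemma 3 to every $S'\in E$, with $\sigma'=\sigma_{S'}$ and $\sigma=\sigma_S$. This gives
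$$\theta\ge D_S(\sigma_S,r)>R\,D_{F_\pi}(\sigma_S,r)\ge\frac{R\theta}{6400d^2J}\sum_{S'\in E}\pi(S')\min\{1,B_{S'S}^2\}.$$
Average over $S\sim\pi(\cdot\mid E)$ and use Lemma 4. We get $\pi(E)\le51200\,d^3J/R=51200\,d\sqrt\gamma$. Summing over the $J$ scales proves the lemma. ∎

### B.3 The procedure for arbitrary beliefs

We use iterative reweighting in the style of Clarkson (1995). Give each $S\in\mathcal F$ initial weight one, and let $\pi_t$ be proportional to the current weights. Announce $F_t=\frac12(F_{\pi_t}+Q)$. After seeing $r_t$, double the weight of every rule exposed at $(\pi_t,r_t)$.

Suppose $S$ is exposed in $n_S$ of the first $n$ rounds. Lemma 5 gives $2^{n_S}\le|\mathcal F|(1+CdJ\sqrt\gamma)^n$. Hence
$$n_S\le\log_2|\mathcal F|+CndJ\sqrt\gamma .$$
The rounds in which $S$ is not exposed contribute at most $n\gamma+2RX$ to $\sum_tD_S(\sigma_t,r_t)$. By (2) and Cauchy–Schwarz, the other rounds contribute at most
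$$\sqrt{4dXn_S}\le C\sqrt{dX\log|\mathcal F|}+C\sqrt{n\gamma\cdot RX}\le C(\log|\mathcal F|+n\gamma+RX).$$
This proves the theorem for the first term in $\Lambda$.

### B.4 The procedure for at most $M$ beliefs

For $z\in\Delta$ and $\theta\in\Theta$, let $G(x)=\sqrt{\theta^2+\|x-z\|^2}$ and
$$T_{z,\theta}(r)_\omega=\tfrac12+\tfrac16\big(G(r)+\langle\nabla G(r),e_\omega-r\rangle\big).$$
The bracket equals $(\theta^2+\langle r-z,e_\omega-z\rangle)/G(r)$. By Cauchy–Schwarz, its magnitude is at most $G(e_\omega)<3$. So $T_{z,\theta}\in\mathcal S$, and its regret is one sixth of the Bregman divergence of $G$.

The smallest eigenvalue of $\nabla^2G$ is $\theta^2/G^3$. This is at least $1/(32\theta)$ within distance $3\theta$ of $z$. Consequently,
$$\|r-z\|\le2\theta\ \text{ and }\ \theta/2<\|\sigma-r\|\le\theta\quad\Longrightarrow\quad D_{T_{z,\theta}}(\sigma,r)\ge\|\sigma-r\|/768. \tag{9}$$

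For each $\theta\in\Theta$, keep a cache $Z_\theta$ of past reports, initially empty. Announce
$$F_t=\frac1{5MJ}\sum_{\theta\in\Theta}\sum_{z\in Z_\theta}T_{z,\theta}.$$
Round $t$ is a *miss* at scale $\theta$ if no point of $Z_\theta$ is within $2\theta$ of $r_t$. On a miss, insert $r_t$, and empty the cache if it now holds $5M$ points. The analysis resembles that of paging (Sleator and Tarjan, 1985).

Let $x_t=\|\sigma_t-r_t\|$. Rounds with $x_t\le\gamma/d$ contribute at most $n\gamma/d$ to $\sum_tx_t$. Every other round has its own scale $\theta\in\Theta$, with $\theta/2<x_t\le\theta$. By (9), the rounds that are not misses at their own scale contribute at most $3840MJX$.

To bound the remaining rounds, fix $\theta$. Between two emptyings, the misses with $x_t\le\theta$ have distinct beliefs $\sigma_t$, since two reports within $\theta$ of one belief are within $2\theta$ of each other. So there are at most $M$ of them. Each emptying therefore requires at least $4M$ rounds with $x_t>\theta$. In total, at most $M+\frac14\#\{t:x_t>\theta\}$ misses at scale $\theta$ have $x_t\le\theta$. The remaining rounds thus contribute at most
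$$\sum_{\theta\in\Theta}\theta\Big(M+\tfrac14\#\{t:x_t>\theta\}\Big)\le4M+\tfrac12\sum_tx_t .$$
Rearranging gives $\sum_tx_t\le2n\gamma/d+8M+7680MJX$. By (1), $D_S(\sigma_t,r_t)\le\sqrt d\,x_t$. This proves the theorem for the second term in $\Lambda$. ∎

## Appendix C. Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** There are at most $P$ probes per arm. By Azuma's inequality and a union bound, the following holds with probability at least $1-\delta$. The average of $\xi_t(S)$ has magnitude at most $3\gamma$ in each block of step 1 for every $S\in\mathcal F$, and in each probe for both $S=\tilde S_1$ and $S=\tilde S_k$. We work on this event.

*Payments.* In block $k$ of step 1, arm $k$ is best by a margin of at least $\rho-2(\rho/4)$. Hence
$$\ell_t\ge\tfrac\rho2\mathbf 1\{k_t\ne k\}+\tfrac\rho4D_{F_t}(\sigma_t,r_t).$$
By (5) and Theorem 1, every $S\in\mathcal F$ satisfies
$$|\hat v_k(S)-v_k(S)|\le3\gamma+\frac{2H}{\rho n}+C\Big(\gamma+\frac{\log|\mathcal F|+\Lambda(1+4H/\rho)}{n}\Big)\le C\gamma .$$

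*Costs.* Let $y(\lambda)$ and $\ell(\lambda)$ be the averages of $y_t$ and $\ell_t$ over the probe at $\lambda$. They satisfy (7), and $\sum_\lambda\ell(\lambda)\le H/n'$. By (8), $|\hat y(\lambda)-y(\lambda)|\le6\gamma$.

Fix a level $i<I$ at which some interval is not halved, and put $w=2^{-i}$. Call an interval $[a,b]$ of this level *regular* if $(a-w,b+w)$ contains neither $0$, nor $1$, nor a kink of $f$. At most $3(K+1)=W$ intervals are irregular. For a regular interval, $f$ is affine on $[a-w,b+w]\subset[0,1]$. Applying (7) from $b$ to $b+w$ and from $a$ to $a-w$ gives
$$w\,(y(b)-y(a))\le\ell(a)+\ell(b).$$

At least $W$ of the $2W$ halved intervals are regular. One of them has $\ell(a)+\ell(b)\le2H/(Wn')$. By the selection rule, every unhalved interval $[a,b]$ of this level therefore satisfies
$$w\,(\hat y(b)-\hat y(a))\le\frac{2H}{Wn'}+12\gamma w .$$
Inequality (7) also gives $wy(a)-\ell(a)\le f(b)-f(a)\le wy(b)+\ell(b)$. Hence
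$$|f(b)-f(a)-w\hat y(a)|\le\ell(a)+\ell(b)+\frac{2H}{Wn'}+18\gamma w .$$

Each level below $I$ has at most $2W$ unhalved intervals, and all the unhalved intervals together partition $[0,1]$. These levels thus contribute error at most $6IH/n'+18\gamma\le24\gamma$. Level $I$ has at most $4W$ intervals. Since $|\hat y|\le1$ and $f$ is 1-Lipschitz, it contributes at most $8W2^{-I}\le\gamma$. By (6), $|\hat c_k-c_k|\le C\gamma$. ∎

**Proof of Theorem 2.** Choose $c_0$ so that $C\gamma\le\eta$ in Lemma 2, and apply Lemma 1. The algorithm uses at most $Kn+KPn'$ rounds, where $P=\tilde O(K)$. The term $\Lambda/\gamma$ in $n$ is $\tilde O(md/\gamma^2)$. To check this, use the second term of the minimum in $\Lambda$ when $d\ge3$, and the first when $d=2$. Substituting $\gamma=\Theta(\rho\epsilon)$ gives the bound. ∎

## Appendix D. Proof of Theorem 3

**Step 1: error in terms of loss.** Let $L$ be the agent's total loss in steps 1 and 2. Let $\bar\xi$ be the largest magnitude of the average of $\xi_t(S)$, over $S\in\mathcal F$ and the $2K-1$ blocks. Put $Z=4\bar\xi+4/n$. We claim that, for every strategy,
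$$\mathrm{err}\le Z+\sqrt{\beta L/n},\qquad\text{where }\beta=Cd/\rho. \tag{10}$$

In block $k$ of step 1, $\ell_t\ge\frac\rho2\mathbf 1\{k_t\ne k\}+\frac\rho4D_Q(\sigma_t,r_t)$. By (2), (5) and Cauchy–Schwarz,
$$|\hat v_k(S)-v_k(S)|\le\bar\xi+\min\Big\{1,\frac{2L}{\rho n}\Big\}+\sqrt{\frac{8dL}{\rho n}} .$$

Now consider a block of step 2. If $L<n$, put $p=\lfloor\sqrt{nL}\rfloor+1\le n$. For $t\le n-p$, (7) gives
$$y_t\le\frac np\Big(f\big(\tfrac{t+p}n\big)-f\big(\tfrac tn\big)+\ell_t\Big).$$
The differences of $f$ telescope to at most $p\,(f(1)-f(0)+2p/n)$, and each of the last $p$ terms $y_t$ is at most $2$. Shifting to the left gives the corresponding lower bound. Thus
$$\Big|\frac1n\sum_ty_t-(f(1)-f(0))\Big|\le\frac{4p}n+\frac Lp\le\frac4n+5\sqrt{L/n}.$$
If $L\ge n$, the last bound is trivial. Together with (6) and (8), this proves (10).

Choose
$$n=\Big\lceil\frac{C\log(K|\mathcal F|/\delta)}{\eta^2}+\frac{100\beta N}{\delta\eta}\Big\rceil .$$
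By Azuma's inequality, every strategy has $\mathbb EZ\le\eta$ and $\mathbb P(Z>\eta/2)\le\delta/2$.

**Step 2: a strategic agent has small loss.** Assumption 1 for arm 1 gives $c_j\ge-1$ for all $j$, so $U(\hat S)\in[0,2]$. The estimates $\hat v_j$ are linear in the rule, and $\hat S$ is a mixture of rules in $\mathcal F$. Hence $|U(\hat S)-\hat U|\le2\,\mathrm{err}$.

The rules in steps 1 and 2 are fixed, and step 4 pays $2N-N\hat U$ in total. So the profit (3) equals
$$\Pi_0-\mathbb EL-\mathbb EL'+N\,\mathbb E[U(\hat S)-\hat U].$$
Here $\Pi_0$ does not depend on the strategy, and $L'\ge0$ is the loss in step 4. By (10), the honest agent earns at least $\Pi_0-2N\eta$. By (10) and Jensen's inequality, any $N$-strategic agent therefore has
$$\mathbb EL\le4N\eta+2N\sqrt{\beta\,\mathbb EL/n}.$$

Put $x=\beta\,\mathbb EL/n$ and $a=\beta N/n\le\delta\eta/100$. Then $x\le4a\eta+2a\sqrt x$, which implies $x\le8a\eta+4a^2\le\delta\eta^2/8$. Markov's inequality gives $\mathbb P(\sqrt{\beta L/n}>\eta/2)\le\delta/2$.

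Thus $\mathrm{err}\le\eta$ with probability at least $1-\delta$, and Lemma 1 applies. The number of rounds is $(2K-1)n+2N$. ∎

## Appendix E. Proof of Theorem 4

Only two states occur in our instances, so we identify a belief with the probability $x$ of the second state. For $S\in\mathcal S$, let $G(x)$ be the expected payment of a truthful report. The function $G$ is convex and 1-Lipschitz. Payments are nonnegative and the agent may report $0$ or $1$, so
$$G(x)\ge\max\{(1-x)G(0),\ xG(1)\}. \tag{11}$$
The rule $V_t$ of Appendix A has $G(x)=\max\{t(1-x),(1-t)x\}$. Under a belief distribution with mean $\frac12$, its value is $\frac14+\frac12\mathbb E|x-t|$.

In every instance, $u=2V_{1/2}$ rewards a correct guess of the state. The oracle is $\tilde S_1=0$ and $\tilde S_2=u$.

### E.1 Parts (a) and (b)

**The base instance.** Take an even $n\ge96$ with $n\le M-6$ and $128n^2\epsilon\le1$. Take $s\in[-\frac14,\frac14]$. Let $t_1,\dots,t_n$ be the points
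$$\frac12\pm\frac{i-\frac12+s}{2n},\qquad i=1,\dots,n/2 .$$
They lie in $[\frac14,\frac34]$ and are at least $1/(4n)$ apart. Let $\mu$ be uniform on them, and set
$$q_1=\tfrac47\,\mathrm{Unif}\{\tfrac14,\tfrac34\}+\tfrac37\mu,\qquad q_2=\tfrac12\,\mathrm{Unif}\{0,1\}+\tfrac12\mu .$$
The costs are $c_1=0$ and $c_2=c=1/100$. Below, $v_1$ and $v_2$ always refer to this instance. By (11),
$$v_1(S)-\tfrac67v_2(S)=\tfrac1{14}\big(4G(\tfrac14)+4G(\tfrac34)-3G(0)-3G(1)\big)\ge0. \tag{12}$$
Equality holds for every $V_t$ with $t\in[\frac14,\frac34]$. In particular, $v_2(u)-v_1(u)=v_2(u)/7\ge3/28$.

**The alternatives.** Put $w=16n\epsilon\le1/(8n)$. Instance $j$ splits the atom of $q_2$ at $t_j$ equally between $t_j-w$ and $t_j+w$. This raises the value of $S$ under arm 2 by
$$b_j(S)=\frac{G(t_j+w)+G(t_j-w)-2G(t_j)}{4n}\ge0 .$$
All these instances have at most $n+6$ beliefs and satisfy Assumption 1.

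The intervals $(t_j-w,t_j+w)$ are disjoint, and the slope of $G$ increases by at most $2$ in total. Hence
$$\sum_jb_j(S)\le\frac{w}{2n}=8\epsilon,\qquad\text{while}\qquad b_j(V_{t_j})=4\epsilon. \tag{13}$$

**A rule is $\epsilon$-optimal in at most 24 alternatives.** If $S$ induces arm 2 in instance $j$, then (12) gives $v_2(S)/7+b_j(S)\ge c$. Its expected payment therefore satisfies
$$v_2(S)+b_j(S)\ge7c-6b_j(S).$$
Equality is attained by $\lambda V_{t_j}$ with $\lambda=c/(v_2(V_{t_j})/7+4\epsilon)$, and this rule induces arm 2. Since $v_2(V_{t_j})\in[\frac14,\frac12]$, we have $\lambda\in[\frac18,1]$. So arm 2 can be induced at payment at most $7c-3\epsilon$.

Because $3/28-7c>\epsilon$, an $\epsilon$-optimal rule must induce arm 2. It must then have $b_j(S)\ge\epsilon/3$. By (13), this is possible for at most 24 indices $j$.

**The concealing agent.** In instance $j$, let the agent take the arm that the honest agent would take in the base instance. Let him report $t_j$ whenever arm 2 gives him the belief $t_j\pm w$, and report truthfully otherwise. The principal's transcript, including the arms, then has the same law as in the base instance with the honest agent. Write $\mathbb E_0$ for expectation under that law.

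This agent earns the base value of $U(S_t)$ in expectation. His best response would earn at most $b_j(S_t)$ more. His total loss $L_j$ thus satisfies $\mathbb EL_j\le\mathbb E_0\sum_{t\le\tau}b_j(S_t)$.

Modify him so that he becomes honest just before any choice that would push his loss above $H$. The modified agent is $H$-bounded, and differs from the original only when $L_j>H$. Averaging the correctness requirement over $j$ gives
$$\frac34\le\frac{24}n+\frac1n\sum_j\mathbb P(L_j>H).$$
Since $n\ge96$, Markov's inequality yields
$$\mathbb E_0\sum_{t\le\tau}\sum_jb_j(S_t)\ge\frac{nH}2. \tag{14}$$

**Part (a).** By (13) and (14), $\mathbb E_0\tau\ge nH/(16\epsilon)$. Take the largest admissible $n$, which is $\Omega(\min\{M,\epsilon^{-1/2}\})$.

**Part (b).** Take $n=96$ and draw $s$ uniformly. The rules of a non-adaptive algorithm are independent of $s$. The points $t_j$ are uniform on disjoint intervals of length $1/(4n)$. So every fixed $S$ satisfies
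$$\mathbb E_s\sum_jb_j(S)\le\int_w^{1-w}\big(G(t+w)+G(t-w)-2G(t)\big)\,dt\le2w^2 .$$
The last step holds because the integrand equals $\int(w-|x-t|)_+\,dG'(x)$, and $dG'$ has mass at most $2$. Averaging (14) over $s$ gives $\mathbb E\tau\ge nH/(4w^2)=\Omega(H\epsilon^{-2})$.

### E.2 Parts (c) and (d)

Let arm 1 be free and give the belief $\frac12$. Let arm 2 cost $pc$, reveal the state with probability $p$, and otherwise give the belief $\frac12$. Put
$$\iota(S)=\tfrac12(G(0)+G(1))-G(\tfrac12).$$
Arm 2 is a best response exactly when $\iota(S)\ge c$.

By (11), $G(\frac12)\ge\iota(S)$, with equality for multiples of $u$. The principal therefore earns at most $\frac12-\iota(S)$ from arm 1, and at most $(1+p)(\frac12-\iota(S))$ from arm 2. It follows that
$$h^*=\max\{\tfrac12,\ (1+p)(\tfrac12-c)\}.$$
Assumption 1 holds for all the parameters used below.

**Part (c).** Take $p=1$ and $c\in[\frac1{20},\frac15]$. Every $\epsilon$-optimal rule then has $c\le\iota(S)\le c+\epsilon/2$.

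We may assume that $N>0$ and that the sample complexity is finite, so that (3) is bounded above. For each $c$, choose an $N$-strategic strategy whose profit is within $N\epsilon/8$ of the supremum. Let $\mathbb E_c$ denote expectation under it, and let $e(c)$ be its expected number of trial rounds on arm 2.

Put $c'=c+2\epsilon$. The difference between the values of $U(S)$ at costs $c$ and $c'$ is
$$\psi(S)=\min\{(\iota(S)-c)_+,\ 2\epsilon\}.$$
Correctness gives $\mathbb E_c\psi(\hat S)\le\epsilon/2+2\epsilon/4=\epsilon$ and $\mathbb E_{c'}\psi(\hat S)\ge3\epsilon/2$.

The two agents have the same information, so each can copy the other's trial strategy and then best respond in deployment. Neither gains more than $N\epsilon/8$ by doing so. Adding these two inequalities gives
$$2\epsilon\,e(c)+N\,\mathbb E_c\psi(\hat S)\ge2\epsilon\,e(c')+N\,\mathbb E_{c'}\psi(\hat S)-N\epsilon/4 .$$
Hence $e(c)\ge e(c')+N/8$. Summing over $\Omega(1/\epsilon)$ consecutive steps gives $\mathbb E_{1/20}\,\tau\ge e(\frac1{20})=\Omega(N/\epsilon)$.

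**Part (d).** Take $c=\frac16$ and $p=\frac12\pm6\epsilon$. An $\epsilon$-optimal rule has $\iota(S)\ge\frac16$ for the larger $p$, and $\iota(S)<\frac16$ for the smaller. A correct algorithm therefore distinguishes the two instances with error probability at most $\frac14$. The Kullback–Leibler divergence between the two transcripts is then at least a positive constant.

The honest agent's choice of arm is the same function of $S_t$ in both instances. By the chain rule, the divergence is at most $C\epsilon^2\,\mathbb E\tau$. Thus $\mathbb E\tau=\Omega(\epsilon^{-2})$. ∎
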